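# Noisy Labels Give Constant-Factor Approximations for Multicut and Correlation Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multicut and Correlation Clustering on general graphs are basic partitioning problems. Their best known polynomial-time approximation ratio is $O(\log n)$, and the Unique Games Conjecture excludes every constant. Noisy predictions of a solution are known to help for maximization problems, but no improvement was known for these two. In this paper, each vertex reports its cluster in a hidden solution with probability $\theta$, and a uniformly random label otherwise. We find in polynomial time a solution whose expected cost is $O(\log(2/\theta))$ times that of the hidden one, for every weighted graph and any number of clusters. One step of the algorithm parallels the observation of Cui et al. that label noise adds to a contrastive risk a term that can be made to cancel. We also treat unknown noise channels on $C$ labels. If the distances between the rows of the channel lie in $[\sqrt2\theta,\sqrt2\kappa\theta]$, the ratio is $O(\kappa[\log(2/\theta)+\log\log 2C])$. The condition of Cui et al. gives $\kappa=1$. The factor $\kappa$ is necessary under the Unique Games Conjecture.

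## I. Introduction

Partitioning a graph under conflicting pairwise requirements is a central task in optimization and data analysis. In Multicut, one deletes edges of minimum weight so as to separate given pairs of vertices. In Correlation Clustering [3], edges are marked as similar or dissimilar, and one minimizes the weight of the edges that a partition contradicts. On general graphs both problems have $O(\log n)$-approximations [2], [4], [5], and to our knowledge no polynomial-time algorithm does better. Any constant ratio is hard under the Unique Games Conjecture (UGC) [6].

A recent line of work asks whether weak predictions remove such barriers. Specifically, Cohen-Addad et al. [8] and Ghoshal et al. [9] give the algorithm one noisy label per vertex, slightly correlated with a good solution. They improve the guarantees for Max-Cut and other maximization problems.

These guarantees do not transfer to minimization. They lose a fraction of the total edge weight, whereas an optimal multicut may be an arbitrarily small part of that weight. Voting among adjacent vertices does not repair the labels either, because a vertex may have only three neighbors. It has therefore remained open whether labels with a constant noise rate allow any ratio $o(\log n)$ for these two problems.

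We show that they allow a constant ratio. One step of our approach parallels the analysis of supervised contrastive losses by Cui et al. [1]. They split the noisy risk into a multiple of the clean risk and an *additional risk* on independent samples, and they cancel the latter by letting positive and negative samples trade roles. A similar cancellation occurs in the statistic we use to test whether two large sets of vertices belong to the same hidden cluster.

Two obstacles remain. First, each vertex needs a large set of *positives*, meaning vertices of its own hidden cluster, and the graph need not provide one. We obtain these from a linear program that pushes every vertex away from its nearest *negatives*. If the push succeeds, the solution is easy to round. If it fails, duality shows that these negatives are positives in every cheap solution. Second, the algorithm runs for many adaptive rounds but has only one label per vertex. We give an urn scheme under which the split into a clean part and an independent part survives conditioning on all earlier rounds.

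Our contributions are the following.

- **Symmetric noise.** We obtain the ratio $O(\log(2/\theta))$ for both problems (Theorem IV.2). It depends on neither the graph nor the number of clusters. A ratio $o(\log(1/\theta))$ would improve the classical bound without predictions (Proposition IV.3).
- **Unknown asymmetric noise.** We obtain the ratio $O(\kappa[\log(2/\theta)+\log\log 2C])$ without estimating the channel (Theorem V.2).
- **Necessity.** Under UGC, the factor $\kappa$ cannot be avoided (Theorem V.3), and a fixed channel allows a constant ratio exactly when its rows are distinct (Corollary V.4).

Section II reviews earlier work. Section III gives the algorithm and a general condition under which it succeeds. Section IV verifies the condition for symmetric noise, and Section V treats unknown channels. The proofs omitted from Section V are in the Appendix.

## II. Related Works

### A. Partitioning with Side Information

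**Noisy predictions.** Our model extends the label advice of [8], [9] to many labels, with mutually independent noise. Noisy vertex labels have also been used for independent set [10] and for $k$-means and related objectives [13], [14]. Aamand et al. [11] treat vertex cover and set cover using a fresh prediction on every edge, so that vertices of high degree can be decoded by a vote. Antoniadis et al. [12] pay additively for the total prediction error, which under constant noise can far exceed the optimum.

**Random instances.** Makarychev et al. [15] study Correlation Clustering when the edge signs are a noisy copy of a planted partition. Rao K. N. et al. [16] study random subgraphs of complete instances. Both place the randomness in the instance. Our instances are worst-case.

### B. Techniques We Build On

The risk decomposition and the condition on asymmetric noise in Lemma III.1 are from [1], which also discusses nearest-neighbor selection of positives. Lemma III.4 adapts the random partition of Călinescu, Karloff and Rabani [18]. Manurangsi and Trevisan [17] observed that relaxations with few points in each small ball round well. They reach this situation by conditioning in exponential time, whereas we use duality and labels.

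Improving a clustering by inserting a cluster appears in [19], and growing a cut from a seed set in [20]. Concentrating on the violations of the current solution resembles iterative compression [21]. Reusing data through randomized releases follows Dwork et al. [22], and our urn combines Pólya sampling [24] with unbiased label correction [23]. The lower bound uses the known relation between unique games and Multicut [27].

None of these works gives a ratio independent of $n$ for worst-case Multicut or Correlation Clustering on general graphs.

## III. A Robust Condition for Partitioning with Noisy Labels

We first fix the model and the contrastive statistic. We then prove four lemmas that involve no noise, and combine them into the main theorem of this section.

### A. Preliminaries

**Notations.** Let $V=[n]$ and $C\ge2$. We write $e_a$ for a standard basis vector, $\|\cdot\|$ for the Euclidean norm, and $H_\lambda=\sum_{k\le\lambda}1/k$.

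**Problem formulation.** An instance has positive edges $E^+$ and negative edges $E^-$ with rational weights $w_{uv}>0$. A partition violates a positive edge that it cuts and a negative edge that it does not cut. Its cost is the violated weight. For a pseudometric $d:V\times V\to[0,1]$, put

$$\operatorname{cost}(d)=\sum_{uv\in E^+}w_{uv}d_{uv}+\sum_{uv\in E^-}w_{uv}(1-d_{uv}).$$

The hidden solution is an arbitrary labeling $y\in[C]^V$, for example an optimal one. Its classes are $V_a=\{i:y_i=a\}$. The pseudometric $d^y_{ij}=\mathbf 1[y_i\ne y_j]$ has the same cost as $y$.

To encode Multicut, we make each demand pair a negative edge heavier than all positive edges together. Our algorithm starts from the partition into singletons and never increases the cost, so its output always separates the demands.

**Label noise assumptions.** The algorithm sees the instance and independent labels $\tilde y_j\sim Q_{y_j}$, where $Q_1,\dots,Q_C$ are probability vectors on $[C]$. It has *ratio* $\alpha$ if its expected cost is at most $\alpha\operatorname{cost}(y)$ for every instance and every $y$. Polynomial time means polynomial in the input size, $C$ and $1/\theta$.

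**Assumption 1 (Symmetric noise).** $Q_a=\theta e_a+(1-\theta)\mathbf 1/C$ for a given $\theta\in(0,1]$.

**Assumption 2 (Unknown noise).** The channel $Q$ is unknown, but we are given $\theta\in(0,1]$ and $\kappa\ge1$ with

$$\sqrt2\,\theta\le\|Q_a-Q_b\|\le\sqrt2\,\kappa\theta\qquad(a\ne b).$$

Probability vectors are at distance at most $\sqrt2$, so we may take $\kappa\le1/\theta$.

### B. Contrastive Statistics under Label Noise

Let $p,p'$ be probability vectors on $V$, and let $h=p-p'$. For a labeling $z$, define

$$\Gamma(z)=\sum_{j,l}h_jh_l\,\mathbf 1[z_j=z_l]=\Big\|\sum_jh_je_{z_j}\Big\|^2. \tag{1}$$

This is the agreement on positive pairs, drawn both from $p$ or both from $p'$, minus the agreement on negative pairs, drawn one from each. The decomposition of [1] takes the following form.

**Lemma III.1.** Suppose that $\|Q_a\|^2=c_1$ and $\langle Q_a,Q_b\rangle=c_2$ for all $a\neq b$. Then

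$$\mathbb E\,\Gamma(\tilde y)=(c_1-c_2)\,\Gamma(y)+(1-c_1)\|h\|^2 .$$

*Proof.* For $j\ne l$, the labels agree with probability $c_2+(c_1-c_2)\mathbf 1[y_j=y_l]$. For $j=l$, this expression must be increased by $1-c_1$. The constant $c_2$ contributes $c_2(\sum_jh_j)^2=0$. ∎

**Remark.** The hypothesis is the condition on asymmetric noise in [1]. When $c_1>c_2$, it gives Assumption 2 with $\theta^2=c_1-c_2$ and $\kappa=1$. The last term in the lemma is small when $p$ and $p'$ are spread over many vertices.

The lemma needs $p,p'$ to be independent of the noise, which fails after the first round of an adaptive algorithm. We therefore replace the vectors $e_{\tilde y_j}$ in (1) by new vectors in each round.

**Definition III.2 (Robust stream).** Let $\kappa,\sigma\ge1$. A *$(\kappa,\sigma)$-stream* is a randomized procedure that reads $\tilde y$ and, for any given $T$, runs rounds $t=T,T-1,\dots,1$. In each round it outputs a random seed and then vectors $F_1,\dots,F_n$, possibly with auxiliary data. The *history* consists of all outputs of earlier rounds.

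For every $y$ and every history, the seed must be *valid* with probability at least $9/10$. Validity means that there are points $o_1,\dots,o_C$ with $1\le\|o_a-o_b\|\le2\kappa$ for $a\ne b$ such that, given the history and the seed, the $F_j$ are independent and

$$\|\mathbb EF_j-o_{y_j}\|\le\tfrac1{100},\qquad \mathbb E\|F_j-\mathbb EF_j\|^2\le\sigma^2t^4 .$$

The rounds count down, so the last rounds are the most accurate.

### C. Important Lemmas

Fix a partition $x$. Let $\mu_i$ be half the weight of the edges at $i$ that $x$ violates, so that $\mu(V)=\operatorname{cost}(x)$.

To *carve* a set $S$ is to remove its members from their clusters and make $S$ a new cluster. Let $\operatorname{price}(S)$ be the weight of the positive edges with exactly one end in $S$, plus that of the negative edges with both ends in $S$. For every $y$,

$$\sum_a\operatorname{price}(V_a)\le2\operatorname{cost}(y). \tag{2}$$

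**Lemma III.3.** Carving $S_1,\dots,S_k$ from $x$ in order gives a partition of cost at most

$$\operatorname{cost}(x)-\mu\Big(\bigcup_lS_l\Big)+\sum_l\operatorname{price}(S_l).$$

*Proof.* If an edge meets some $S_l$, the last such set decides its status. It ends up violated only if it is counted in the price of that set. All other edges keep their status. Finally, the edges violated by $x$ that meet $\bigcup_lS_l$ have weight at least $\mu(\bigcup_lS_l)$. ∎

The next lemma rounds a pseudometric at a loss that depends on a parameter $\lambda$ rather than on $n$.

**Lemma III.4.** Let $d$ be a $[0,1]$-valued pseudometric, let $\lambda\ge1$ be an integer, and put $\beta=4+16H_\lambda$. Let $\rho_i$ be the $\lambda$-th smallest of $d_{i1},\dots,d_{in}$, with $\rho_i=1$ if $\lambda>n$. One can sample in polynomial time a partition $x'$ with

$$\mathbb E\operatorname{cost}(x')\le\operatorname{cost}(x)-\sum_i\mu_i\rho_i+\beta\operatorname{cost}(d).$$

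*Proof.* Draw $\tau$ uniformly from $(0,1/4)$, and order $V$ uniformly at random. Put $B_u=\{j:d_{uj}\le\tau\}$. Call $u$ *active* if $\rho_u>\tau$, in which case $|B_u|<\lambda$. Each active $u$ chooses the first element of $B_u$. Group the active vertices by their choice, and carve these groups.

A vertex $u$ is active with probability $\min(1,4\rho_u)\ge\rho_u$. By Lemma III.3, it remains to bound the expected total price by $\beta\operatorname{cost}(d)$.

A negative edge inside a group has $d_{uv}\le2\tau<1/2$. Its weight is therefore at most $2w_{uv}(1-d_{uv})$.

Now let $uv$ be a positive edge. Since $|\rho_u-\rho_v|\le d_{uv}$, exactly one end is active with probability at most $4d_{uv}$. In that case the edge is priced once.

If both ends are active, the edge is priced twice when their choices differ, and not at all otherwise. Given $\tau$, the choices differ with probability

$$\frac{|B_u\triangle B_v|}{|B_u\cup B_v|}\le\frac{|B_u\setminus B_v|}{|B_u|}+\frac{|B_v\setminus B_u|}{|B_v|}.$$

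List $V$ as $j_1,j_2,\dots$ by distance from $u$. If $u$ is active and $j_k\in B_u\setminus B_v$, then $k\le|B_u|<\lambda$ and $d_{uj_k}\le\tau<d_{uj_k}+d_{uv}$. The last event has probability at most $4d_{uv}$. Hence the first fraction contributes at most $4H_\lambda d_{uv}$ in expectation, and so does the second.

The expected price of the edge is thus at most $(4+16H_\lambda)w_{uv}d_{uv}$. ∎

The other two lemmas turn approximate knowledge of $y$ into a cheap partition.

**Lemma III.5.** Given $G\subseteq V$, one can find in polynomial time a set $S$ whose *gain* $\mu(S\cap G)-\operatorname{price}(S)$ is nonnegative and is at least

$$\mu(G\cap B)-\mu(G\setminus B)-2\operatorname{price}(B)\qquad\text{for every }B\subseteq V.$$

*Proof.* By linear programming, maximize over $p\in[0,1]^V$ the function

$$\sum_{i\in G}\mu_i(2p_i-1)-2\sum_{uv\in E^+}w_{uv}|p_u-p_v|-\sum_{uv\in E^-}w_{uv}(p_u+p_v-1)_+ .$$

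Taking $p=\mathbf 1_B$ shows that the maximum is at least the stated bound.

For an optimal $p$, let $S=\{i:p_i>\tau\}$ with $\tau$ uniform in $(1/2,1)$. Then $i\in S$ with probability at least $2p_i-1$. An edge has exactly one end in $S$ with probability at most $2|p_u-p_v|$. It has both ends in $S$ with probability $(2\min(p_u,p_v)-1)_+\le(p_u+p_v-1)_+$.

So the expected gain is at least the maximum. Return the best among the threshold sets and the empty set. ∎

**Lemma III.6.** Given a pseudometric $D$ on $V$, one can find in polynomial time a partition $x''$ with the following property. Suppose that $R\subseteq V$ satisfies, for all $i,j\in R$,

$$D(i,j)\le1\ \text{ if }y_i=y_j,\qquad D(i,j)>4\ \text{ if }y_i\ne y_j .$$

Then $\operatorname{cost}(x'')\le2\mu(V\setminus R)+4\operatorname{cost}(y)$.

*Proof.* For each $i$, apply Lemma III.5 to $G_i=\{j:D(i,j)\le1\}$, obtaining a set $S_i$ with gain $g_i\ge0$. Scan the vertices in order of decreasing gain. Select a vertex if its distance from every previously selected vertex exceeds $2$. Carve the sets $S_i$ of the selected vertices.

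The selected sets $G_i$ are disjoint. Lemma III.3 therefore gives

$$\operatorname{cost}(x'')\le\mu(V)-\sum_{i\text{ selected}}g_i .$$

For each class $V_a$ that meets $R$, fix $i_a\in R\cap V_a$. Some selected vertex lies within distance $2$ of $i_a$ and has gain at least $g_{i_a}$. Different classes give different selected vertices, because the $i_a$ are more than $4$ apart. Hence the selected gains sum to at least $\sum_ag_{i_a}$.

The sets $G_{i_a}$ are disjoint, and $G_{i_a}\cap R=V_a\cap R$. Lemma III.5 with $B=V_a$, together with (2), yields

$$\sum_ag_{i_a}\ge\mu(R)-\mu(V\setminus R)-4\operatorname{cost}(y).$$

Combining the two displays proves the lemma. ∎

### D. From a Robust Stream to an Approximation Ratio

For $\lambda\le n$, let $\mathcal K_\lambda$ be the set of row-stochastic $n\times n$ matrices with entries at most $1/\lambda$. Consider the contrastive program

$$\nu=\max_d\ \min_{K\in\mathcal K_\lambda}\ \Big[\sum_{i,j}\mu_iK_{ij}d_{ij}-\beta\operatorname{cost}(d)\Big], \tag{3}$$

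where $d$ ranges over $[0,1]$-valued pseudometrics. The inner minimum picks the $\lambda$ nearest vertices of each anchor $i$, and $d$ is rewarded for pushing them away.

The objective is affine in each argument, and both domains are polytopes with polynomially many constraints. Thus linear programming gives a saddle point $(d^*,K^*)$. Testing $K^*$ against $d^y$ shows that, for every $y$,

$$\sum_i\mu_i\iota_i\le\nu+\beta\operatorname{cost}(y),\qquad\text{where }\ \iota_i=\sum_jK^*_{ij}\mathbf 1[y_j\ne y_i]. \tag{4}$$

When $\nu$ is small, the negatives chosen by $K^*$ can therefore serve as positives.

**The algorithm.** If the connected components of $E^+$ form a partition of cost zero, return it. Otherwise let $x$ be the partition into singletons. Let $W$ be the total weight and $w_{\min}$ the least weight. Put $\zeta=1/(200\kappa+1)$ and $T=\lceil(2/\zeta)\ln(W/w_{\min})\rceil$. For $t=T,\dots,1$, do the following.

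1. Compute $\mu$ from $x$. Set $\lambda=\lambda_t=\lceil4000\sigma^2t^4\rceil$ and $\beta=\beta_t=4+16H_{\lambda_t}$.
2. If $\lambda>n$, apply Lemma III.4 to a pseudometric of minimum cost. Keep the cheaper of $x$ and $x'$, and end the round.
3. Solve (3). Apply Lemma III.4 to $d^*$ to obtain $x'$.
4. Read the vectors $F_j$ of round $t$. Put $\xi_i=\sum_jK^*_{ij}F_j$ and $D(i,i')=6\|\xi_i-\xi_{i'}\|$. Apply Lemma III.6 to obtain $x''$.
5. Replace $x$ by the cheapest of $x$, $x'$ and $x''$.

The labels enter only through $\|\xi_i-\xi_{i'}\|^2$. This is the statistic (1) for two rows of $K^*$, with $F_j$ in place of $e_{\tilde y_j}$.

**Theorem III.7.** Given a $(\kappa,\sigma)$-stream, the algorithm has ratio $O(\kappa\log(2\kappa\sigma))$.

*Proof.* We may assume that no partition has cost zero, so $\operatorname{cost}(y)\ge w_{\min}$. Consider round $t$, and condition on the history and on the algorithm's earlier coins. This fixes $x$, $\mu$ and the saddle point. The coins are independent of the stream, so Definition III.2 still applies. Let $A$ and $A'$ be the costs before and after the round. We claim that

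$$\mathbb EA'\le(1-\zeta/2)A+\beta\operatorname{cost}(y). \tag{5}$$

If $\lambda>n$, Lemma III.4 gives $\mathbb EA'\le\beta\operatorname{cost}(y)$. So let $\lambda\le n$, and condition further on a valid seed.

*The first candidate.* The uniform distribution on the $\lambda$ nearest vertices of $i$ is an admissible row, and its mean distance from $i$ is at most $\rho_i$. Hence $\sum_i\mu_i\rho_i-\beta\operatorname{cost}(d^*)\ge\nu$. By Lemma III.4,

$$\mathbb E\operatorname{cost}(x')\le A-\nu. \tag{6}$$

*The second candidate.* Let $R=\{i:\|\xi_i-o_{y_i}\|\le1/12\}$. On $R$ we have $D\le1$ within a class and $D\ge5$ across classes, so Lemma III.6 applies.

If $\iota_i\le1/(100\kappa)$, then

$$\|\mathbb E\xi_i-o_{y_i}\|\le\tfrac1{100}+2\kappa\iota_i\le0.03 .$$

By independence, and because $\sum_j(K^*_{ij})^2\le1/\lambda$,

$$\mathbb E\|\xi_i-\mathbb E\xi_i\|^2\le\sigma^2t^4/\lambda\le1/4000 .$$

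So $\|\xi_i-\mathbb E\xi_i\|\le0.05$ with probability at least $9/10$. Since $0.08<1/12$, every such $i$ lies in $R$ with probability at least $9/10$. The remaining vertices have total mass at most $100\kappa\sum_i\mu_i\iota_i$. By (4),

$$\mathbb E\mu(V\setminus R)\le A/10+100\kappa\big(\nu+\beta\operatorname{cost}(y)\big).$$

Lemma III.6 now gives

$$\mathbb E\operatorname{cost}(x'')\le A/5+200\kappa\nu+(200\kappa\beta+4)\operatorname{cost}(y). \tag{7}$$

*Combining the candidates.* Average (6) and (7) with weights $1-\zeta$ and $\zeta$. The terms in $\nu$ cancel, because $1-\zeta=200\kappa\zeta$. Also $\zeta(200\kappa\beta+4)\le\beta$, because $\beta\ge4$. For a valid seed we obtain

$$\mathbb EA'\le(1-0.8\zeta)A+\beta\operatorname{cost}(y).$$

For an invalid seed we still have $A'\le A$. As the seed is valid with probability at least $9/10$, this proves (5).

*Summing over rounds.* By (5), the expected final cost is at most

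$$(1-\zeta/2)^TW+\operatorname{cost}(y)\sum_{t\ge1}(1-\zeta/2)^{t-1}\beta_t .$$

The first term is at most $w_{\min}\le\operatorname{cost}(y)$. In the second, $\beta_t=O(\log(2\sigma t))$. Jensen's inequality for the geometric distribution of mean $2/\zeta$ bounds the sum by $O(\zeta^{-1}\log(4\sigma/\zeta))$, which is $O(\kappa\log(2\kappa\sigma))$. ∎

**Remark.** The early rounds use very noisy vectors and have large $\beta_t$. Their losses are discounted geometrically, which is why the number of rounds does not appear in the ratio.

## IV. Symmetric Noise with Any Number of Clusters

It remains to build a stream from one label per vertex. Standard randomized response would make $\sigma$ grow with $C$. We avoid this by hiding each label among decoys that imitate its own earlier releases.

### A. An Urn That Preserves the Decomposition

Each vertex $j$ runs the following procedure independently, and no seed is needed. It keeps a probability vector $\pi$ on $[C]$, initially uniform. In round $t$, let $\eta=1/(4t^2)$.

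1. Output $Z=\tilde y_j$ with probability $\eta$. Otherwise output a fresh sample $Z\sim\pi$.
2. Put $\bar\pi=\theta\pi+(1-\theta)\mathbf 1/C$ and $s(c)=\eta\theta\pi(c)/\bar\pi(c)$. Output

$$F_j=\psi+\Big(1-\sum_c\psi(c)\Big)\bar\pi,\qquad\text{where }\ \psi(c)=\frac{\mathbf 1[Z=c]-\pi(c)}{s(c)} .$$

3. Update $\pi$ to $\pi'=(1-\eta)\pi+\eta e_Z$.

The numerator of $\psi(c)$ is the agreement of $c$ with the release, minus its expected agreement with an independent decoy. This subtraction removes the additional risk.

**Lemma IV.1.** Under Assumption 1, this procedure is a $(1,36/\theta)$-stream. Moreover, $\mathbb E[F_j\mid\text{history}]=e_{y_j}$.

*Proof.* Fix $y$. Different vertices have independent labels and coins, so they remain independent given the history. Consider one vertex, and let $a=y_j$. Since $\sum_t1/(4t^2)<1/2$, we always have $\pi(c)\ge1/(2C)$.

We claim that, given the history, the probability that $\tilde y_j=b$ is proportional to $Q_a(b)\pi(b)$. This holds initially. Observing $Z=c$ multiplies it by $\eta\mathbf 1[b=c]+(1-\eta)\pi(c)$, and

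$$\pi(b)\big(\eta\mathbf 1[b=c]+(1-\eta)\pi(c)\big)=\pi(c)\,\pi'(b).$$

The factor $\pi(c)$ does not depend on $b$, so the claim follows by induction.

The normalizing constant is $\sum_bQ_a(b)\pi(b)=\bar\pi(a)$. Thus the conditional law of $\tilde y_j$ is $\theta'e_a+(1-\theta')\pi$, where $\theta'=\theta\pi(a)/\bar\pi(a)$. The conditional law of $Z$ is then

$$s(a)\,e_a+(1-s(a))\,\pi. \tag{8}$$

So after any history, the release is a mixture of the clean label and an independent draw from a known distribution.

By (8),

$$\mathbb E\psi(c)=\frac{s(a)\big(\mathbf 1[c=a]-\pi(c)\big)}{s(c)}=\mathbf 1[c=a]-\gamma\,\bar\pi(c),\qquad\text{where }\ \gamma=\frac{s(a)}{\eta\theta}.$$

Hence $\mathbb E[1-\sum_c\psi(c)]=\gamma$, and $\mathbb EF_j=e_a$.

Finally, $\pi(c)\ge1/(2C)$ gives $s(c)\ge\eta\theta/2$. So $\|\psi\|_1\le4/(\eta\theta)$, and

$$\|F_j\|\le2\|\psi\|_1+1\le9/(\eta\theta)=36t^2/\theta .$$

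The points $o_a=e_a$ are at mutual distance $\sqrt2$, as required. ∎

### B. The Approximation Ratio

**Theorem IV.2.** Under Assumption 1, weighted Multicut and weighted Correlation Clustering on general graphs have randomized polynomial-time algorithms of ratio $O(\log(2/\theta))$. The implied constant is absolute.

*Proof.* Apply Theorem III.7 to the stream of Lemma IV.1. ∎

At $\theta=1/n$ the theorem recovers the classical ratio. A better dependence on $\theta$ would improve that ratio.

**Proposition IV.3.** Suppose that either problem has a polynomial-time algorithm of ratio $o(\log(1/\theta))$ as $\theta\to0$ under Assumption 1. Then it has a randomized polynomial-time $o(\log n)$-approximation without labels.

*Proof.* Take $C=n$, $\theta=1/(10n)$ and an optimal $y$. By Markov's inequality, the algorithm is within twice its ratio with probability at least $1/2$. The law of $\tilde y$ is within total variation distance $n\theta=1/10$ of uniform. On uniform labels, the algorithm therefore meets the same bound with probability at least $2/5$. ∎

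## V. The Robust Condition for Unknown Channels

The statistic (1) does not use the names of the labels. This lets Theorem III.7 cover unknown channels, including those under which the correct label is never reported.

### A. Channels with Distinct Rows

**Lemma V.1.** Under Assumption 2, there is a polynomial-time $(\kappa,\sigma)$-stream with $\sigma=O(\theta^{-2}\log C)$. It does not use $Q$.

The proof is in Appendix A.

**Theorem V.2.** Under Assumption 2, both problems have randomized polynomial-time algorithms of ratio

$$O\big(\kappa\,[\log(2/\theta)+\log\log 2C]\big).$$

*Proof.* Combine Lemma V.1 with Theorem III.7, and use $\kappa\le1/\theta$. ∎

### B. Unequal Row Distances Are Costly

Under the condition of Lemma III.1 we have $\kappa=1$, so the ratio is logarithmic in $1/\theta$. For general channels it cannot be.

**Theorem V.3.** Assume UGC and $\mathrm{NP}\ne\mathrm{RP}$. For every integer $\kappa\ge40$, there is a channel satisfying Assumption 2 with $\theta=\Theta(\kappa^{-3/2})$ and $\log C=O(\kappa)$ for which no polynomial-time algorithm for Multicut has ratio $\kappa/40$. This holds even if the channel is known.

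**Corollary V.4.** Under the same assumptions, a fixed rational channel allows a constant ratio in polynomial time, for either problem, if and only if its rows are distinct.

Both are proved in Appendix B.

**Remark.** On the channels of Theorem V.3, Theorem V.2 gives ratio $O(\kappa\log\kappa)$, so the bounds match up to a logarithmic factor. Both bounds measure the ratio against an arbitrary hidden solution, and the one used in the lower bound need not be optimal. In Corollary V.4, UGC is used only for the hardness of approximating Min-UnCut within every constant. A recent preprint [7] states that this is NP-hard.

## VI. Conclusion

Labels with any fixed positive signal, under symmetric noise, bring Multicut and Correlation Clustering on general graphs from a logarithmic to a constant approximation ratio. The proof uses a noise-cancelling contrastive statistic, positives certified by duality, and an urn that keeps the cancellation valid across rounds. The guarantees hold in expectation and assume independent, class-conditional noise. We have not optimized the constants, which are large. We do not know whether the term $\log\log 2C$ is needed for unknown channels.

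## Appendix

### A. The Stream for Asymmetric Label Noise

We use the following bound [25]. Let $\Pi$ have $m$ rows and independent uniform $\pm1$ entries. For each fixed vector $v$, with probability at least $1-2e^{-m/24}$,

$$\tfrac12\|v\|^2\le\|\Pi v\|^2/m\le\tfrac32\|v\|^2 .$$

*Proof of Lemma V.1.* Put $m=\lceil24\ln(10C^2)\rceil$ and $\eta_t=\theta/(1000mt^2)$. The seed of round $t$ is a fresh uniform matrix $\Pi\in\{\pm1\}^{m\times C}$.

Vertex $j$ takes column $\tilde y_j$ of $\Pi$ and multiplies its entries by independent random signs of mean $\eta_t$. Call the result $Z_j$. The vertex outputs

$$F_j=\frac{Z_j}{\eta_t\theta\sqrt m}.$$

For the analysis, put $o_a=\Pi Q_a/(\theta\sqrt m)$.

*Separation.* By a union bound over pairs of labels, with probability at least $9/10$ we have $1\le\|o_a-o_b\|^2\le3\kappa^2$ for all $a\ne b$.

*Independence and bias.* The seeds are independent of the labels. Given the seeds, the likelihood of the earlier outputs factors over the vertices. Hence the labels, and therefore the $F_j$, remain independent given the history and the current seed.

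Changing $\tilde y_j$ changes the likelihood of the earlier outputs of $j$ by a factor of at most

$$\prod_t\Big(\frac{1+\eta_t}{1-\eta_t}\Big)^m\le\exp\Big(3m\sum_t\eta_t\Big)\le e^{\theta/200}.$$

By Bayes' rule, the conditional law $P_j$ of $\tilde y_j$ satisfies $\|P_j-Q_{y_j}\|_1\le e^{\theta/200}-1\le\theta/100$. We have $\mathbb EF_j=\Pi P_j/(\theta\sqrt m)$, and every column of $\Pi$ has norm $\sqrt m$. Thus $\|\mathbb EF_j-o_{y_j}\|\le1/100$.

*Variance.* We have $\|F_j\|=1/(\eta_t\theta)=\sigma t^2$ with $\sigma=1000m/\theta^2$. ∎

### B. Proofs of the Lower Bounds

We use the following consequence of the results of [26]. Assume UGC, and fix an integer $q\ge2$, $\varrho\in(0,1)$ and $\varepsilon>0$. Consider systems of equations $X_u-X_v=c_{uv}$ over $\mathbb Z_q$ with weights summing to $1$. It is NP-hard to distinguish systems of value at least $\varrho-\varepsilon$ from systems of value at most $q^{-(1-\varrho)/(1+\varrho)}+\varepsilon$.

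**From equations to Multicut.** Create a vertex $(v,a)$ for each variable $v$ and each $a\in\mathbb Z_q$. For an equation of weight $w$, add the $q$ edges $\{(u,a+c_{uv}),(v,a)\}$, each of weight $w/q$. The demands are all pairs $(v,a),(v,b)$ with $a\ne b$. This instance has two properties.

(i) If an assignment $X$ violates weight $\delta$, then the labeling $y^*(v,a)=a-X_v$ separates all demands and cuts weight $\delta$. This is immediate from the definition.

(ii) A partition that separates all demands and cuts weight $\delta$ yields a random assignment that violates expected weight at most $2\delta$.

To prove (ii), note that each part is a partial assignment, and that each variable occurs in exactly $q$ parts. Order the parts at random, and give each variable its value from the first part in which it occurs. Suppose that a fraction $f$ of the edges of some equation is cut. The uncut edges lie in $(1-f)q$ distinct parts, each of which contains both variables and satisfies the equation. At most $(1+f)q$ parts contain either variable. So the equation holds with probability at least $(1-f)/(1+f)\ge1-2f$.

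*Proof of Theorem V.3.* Put $p=2/\kappa\le1/20$, $q=\lceil e^{2\kappa}\rceil$ and $\ell=\lceil8\ln q\rceil$. With $\varrho=1-p$ and $\varepsilon=p$, it is hard to distinguish value at least $1-2p$ from value at most $e^{-2}+p<1/5$. In the first case, (i) gives a labeling $y^*$ of cost at most $2p$. In the second, (ii) shows that every multicut costs at least $2/5$.

*The channel.* A Hamming ball of radius $\ell/4$ occupies at most a fraction $e^{-\ell/8}$ of $\{0,1\}^\ell$. So we can greedily choose words $b_a$, for $a\in\mathbb Z_q$, at mutual distance at least $\ell/4$.

Let $\Omega=[\ell]\times\{0,1\}$ and $S_a=\{(k,b_a(k)):k\in[\ell]\}$. Let $U$ be the uniform distribution on $\Omega$, and write the uniform distribution on $S_a$ as $U+h_a$. With $r=1/\sqrt{2\ell}$, we have $\|h_a\|=r$ and $r\le\|h_a-h_{a'}\|\le2r$ for $a\ne a'$.

Take $C=2q$ clean labels $(a,0)$ and $(a,1)$, and define

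$$Q_{(a,1)}=U+h_a,\qquad Q_{(a,0)}=U-\frac p{1-p}\,h_a .$$

Since $2\ell\le C$, we may regard $\Omega$ as a subset of $[C]$. All distances between distinct rows lie in $[pr,2r]$. Thus Assumption 2 holds with the given $\kappa$ and with $\theta=pr/\sqrt2=\Theta(\kappa^{-3/2})$.

*The reduction.* Give the algorithm independent labels $\tilde y_j\sim U$, and accept if its multicut costs less than $2/5$. In the second case we never accept.

In the first case, we define a hidden solution for the analysis only. If $\tilde y_j\in S_{y^*_j}$, mark $j$ independently with probability $2p$. Put $y_j=(y^*_j,1)$ if $j$ is marked, and $y_j=(y^*_j,0)$ otherwise. Each vertex is marked with probability $p$. By Bayes' rule, given $y$ the labels are independent with laws $Q_{y_j}$.

The labeling $y$ refines $y^*$, so it separates all demands. It cuts an additional edge only if an end of that edge is marked. Hence $\mathbb E\operatorname{cost}(y)\le2p+2p=4p$.

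An algorithm of ratio $\kappa/40$ therefore has expected cost at most $1/5$. By Markov's inequality we accept with probability at least $1/2$, which gives $\mathrm{NP}=\mathrm{RP}$. ∎

*Proof of Corollary V.4.* If the rows are distinct, Theorem V.2 applies with constant parameters.

Suppose instead that two rows are equal. Min-UnCut asks for the least violated weight in a system of equations $X_u-X_v=1$ over $\mathbb Z_2$. Apply the reduction above with $q=2$, and name the two classes of $y^*$ by the labels of the equal rows. The noisy labels can then be sampled without knowing $y^*$. By (i) and (ii), ratio $\alpha$ gives a randomized $2\alpha$-approximation for Min-UnCut. Under UGC, every constant-factor approximation for Min-UnCut is NP-hard [26]. The same conclusion holds for Correlation Clustering, which contains Multicut. ∎
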